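# Negative Parameters in Partially Observed Polytrees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*To compute the effective dimension of a polytree with latent nodes, Chen et al. (2005) let the parameters become negative while keeping the observed distribution nonnegative. This operation, called domain extension, preserves dimension but may add distributions. We ask when it does, and whether the added distributions can be recognized. For regular polytrees we answer the first question completely: once duplicate latent nodes are merged, nothing is added if and only if every latent node passes a simple test on its Markov boundary. The second question has a sharp threshold. If all latent nodes are binary, one can decide in polynomial time whether given rational parameters can be replaced by nonnegative ones. With ternary latent nodes this is NP-hard, even when the observed nodes are binary, each node has at most two parents and one child, and the distribution is strictly positive.*

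**Keywords:** Polytree models; Latent nodes; Domain extension; Inequality constraints; Nonnegative rank

## 1. Introduction

The effective dimension of a Bayesian network with latent nodes is the dimension of the set of observed distributions that it represents (Geiger *et al.*, 1996). Chen *et al.* (2005) showed how to compute it for a regular polytree from the Markov boundaries of the latent nodes. One step of their argument requires negative "probabilities". They therefore introduced *domain extension*, which allows all real parameters that give a nonnegative observed distribution.

Domain extension does not change dimension, so its other effects played no role in that work. They matter whenever a model is fitted or tested by algebraic methods, which ignore signs. Two questions arise. For which polytrees can negative parameters always be removed? In the other polytrees, can we tell whether they can be removed from a given parameterization?

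For one latent node with two observed children, these are questions about nonnegative matrix rank. Two states cause no difficulty (Cohen and Rothblum, 1993). Three states lead to triangles nested between polygons (Mond *et al.*, 2003; Kubjas *et al.*, 2015). The decision problem is NP-hard when the number of states is unbounded (Vavasis, 2009), but polynomial for every fixed number (Arora *et al.*, 2012).

For latent trees, the inequality constraints are known when all variables are binary (Zwiernik and Smith, 2011), and when all cardinalities are equal and the parameters are nonsingular (Allman *et al.*, 2014). De las Cuevas *et al.* (2019) extended the rank-two result to chains of operators. Glasser *et al.* (2019) compared the expressive power of signed and nonnegative tensor trains, and Kliesch *et al.* (2014) showed that positivity of a matrix product operator is itself NP-hard to test. Evans (2023) and Becsi and Hoban (2026) studied inequality constraints and signed parameters in general networks, but with unrestricted latent cardinalities.

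In this paper we prove three theorems. The first determines all regular polytrees, with arbitrary cardinalities, to which domain extension adds nothing. The second gives a membership criterion and a polynomial algorithm for all polytrees with binary latent nodes, with no nonsingularity assumption. The third shows that membership is NP-hard for ternary latent nodes when the distribution is given by signed parameters. In contrast with the earlier hardness results, the cardinalities are fixed and positivity of the distribution is guaranteed.

## 2. Background

All variables are finite and have at least two states. We write $|X|$ for the number of states of a variable or tuple of variables $X$, with $|\emptyset|=1$. The set of observed nodes is $\mathbf O$.

### 2.1. Polytrees and Branches

A *polytree* is a Bayesian network model whose underlying undirected graph is a tree. Let $H$ be a latent node with children $C_1,\dots,C_J$. The tuple $R_j$ of parents of $C_j$ other than $H$ is called the tuple of *co-parents*.

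Deleting $H$ splits the graph into components. The component of $C_j$ is *branch $j$* of $H$. If $H$ has parents, their components together form *branch $0$*. The *sizes* of the branches are

$$A_0=|Pa(H)|,\qquad A_j=1+(|C_j|-1)|R_j|\quad (j\ge1).$$

Products over $j$ run over the branches that exist. A branch is *plain* if it is branch $0$ or has no co-parents. Following Chen *et al.* (2005), a polytree is *regular* if every latent node satisfies

$$|H|\le N(H):=\frac{\prod_j A_j}{\max_j A_j}.$$

In a regular polytree every latent node has at least two branches, so no leaf is latent.

### 2.2. Domain Extension

A *signed parameterization* $\theta$ of a polytree $M$ gives each node $G$ a real table $\theta(g\mid pa)$ with $\sum_g\theta(g\mid pa)=1$. The product of the tables is a signed joint distribution $P_\theta$. Put

$$\mathcal P(M)=\{P_\theta(\mathbf O):\theta\ge0\},\qquad \mathcal P_{ext}(M)=\{P_\theta(\mathbf O):P_\theta(\mathbf O)\ge 0\}.$$

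We allow zero parameters, so $\mathcal P(M)$ is compact. We call $M$ *tight* if the two sets are equal.

### 2.3. Tensors

The *rank* of a tensor is the least number of real product tensors that sum to it. The *nonnegative rank* requires the factors to be nonnegative. A *flattening* is the matrix obtained by taking one index as the row index and the others as the column index. We use three facts.

- **(F1)** The tensors of nonnegative rank at most $r$ form a closed set, because each term is bounded by the sum.
- **(F2)** A nonnegative matrix of rank $k\le2$ is a sum of $k$ nonnegative products (Cohen and Rothblum, 1993). The factors necessarily lie in its column and row spaces. The matrix with rows $1100$, $0110$, $0011$, $1001$ has rank 3 and nonnegative rank 4.
- **(F3)** If a sum of two product tensors has three flattenings of rank 2, then the two terms are unique up to order (Kruskal, 1977).

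## 3. Removing Negative Parameters

This section states the three theorems. They are proved in Sections 4 to 6.

### 3.1. Tight Polytrees

A latent node is a *link* if it is binary and has exactly two branches. A latent node $H$ is *saturated* if, for some branch $k$, all the other branches are plain and $|H|=\prod_{j\ne k}A_j$.

Latent nodes $H\to H'$ are *twins* if $|H|=|H'|$, each has two branches, and $H$ is the only parent of $H'$. In that case we can delete $H'$ and join $H$ to the child of $H'$. This preserves regularity, $\mathcal P$ and $\mathcal P_{ext}$, since the table of $H'$ can be absorbed into that of its child or taken to be the identity. So we lose nothing by excluding twins.

**THEOREM 1.** *A regular polytree $M$ without twins is tight if and only if every latent node is a link or is saturated. If $M$ is not tight, then $\mathcal P_{ext}(M)\setminus\mathcal P(M)$ contains a set of strictly positive distributions whose dimension is the effective dimension of $M$.*

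The condition at $H$ involves only its Markov boundary. Hence such an $M$ is tight if and only if all its primitive polytrees are. A primitive polytree consists of one latent node and its Markov boundary, the latter treated as observed.

For example, consider $X_1\to C_1\leftarrow H\to C_2\leftarrow X_2$ with binary observed nodes. It is tight for $|H|=2$ and not tight for $|H|=3$.

The sizes $A_j$ determine regularity, but they do not determine tightness. Consider $X\to H\to C\leftarrow R$ with $|X|=4$, $|H|=3$ and $|C|=|R|=2$. It is not tight, although the latent class model with the same sizes is. With $|H|=4$ this polytree represents every distribution in which $X$ and $R$ are independent. Thus reducing $|H|$ to the regularity bound can lose distributions, and Theorem 1 does not extend to irregular polytrees by that reduction.

### 3.2. Binary Latent Nodes

Suppose all latent nodes are binary, and let $q=P_\theta(\mathbf O)$. At a latent node $H$, regard $q$ as a tensor with one index per branch. Call a branch *active* if its flattening has rank 2, and call $H$ *rigid* if it has at least three active branches.

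**THEOREM 2.** *Let $M$ be a polytree whose latent nodes are binary, let $\theta$ be a signed parameterization, and let $\mathbf G$ be the set of rigid nodes. Then*

$$P_\theta(\mathbf O)\in\mathcal P(M)\iff P_\theta(\mathbf O,\mathbf G)\ge0 .$$

*For rational $\theta$, this can be decided in time polynomial in the size of the tables.*

### 3.3. Ternary Latent Nodes

Let $M_n$ be the regular polytree with the path

$$X_0\to H_1\to H_2\to\cdots\to H_n\to Y$$

and the further edges $X_i\to H_i$ $(1\le i\le n)$ and $X_{n+1}\to Y$. The $H_i$ are latent and ternary. The other nodes are observed, with $X_0,Y\in\{\pm1\}$ and $X_1,\dots,X_{n+1}\in\{0,1\}$.

For $\eta\in\mathbb R^n$, define a function $g$ on binary strings of length $n+1$ by

$$g(0^{n+1})=1,\qquad g(1^k0^{n+1-k})=2^{1-k}\eta_k\quad(1\le k\le n),\qquad g(1^{n+1})=2^{-n},$$

and $g=0$ elsewhere. Put

$$q_{\eta,\delta}(x_0,\dots,x_{n+1},y)=2^{-n-3}\bigl[1+(1-\delta)\,x_0\,y\,g(x_1\cdots x_{n+1})\bigr].$$

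This differs from the uniform distribution in at most $4(n+2)$ cells.

**THEOREM 3.** *Let $\sum_i|\eta_i|\le\frac12$ and $0<\delta\le2^{-2n-2}$. Then $q=q_{\eta,\delta}$ is strictly positive and belongs to $\mathcal P_{ext}(M_n)$. Moreover:*

*(a) If $\sum_i\sigma_i\eta_i=0$ for some signs $\sigma_i=\pm1$, then $M_n$ represents $q$ with strictly positive parameters.*

*(b) If $q\in\mathcal P(M_n)$, then $|\sum_i\sigma_i\eta_i|\le2^{4n+4}\delta$ for some signs $\sigma_i$.*

*(c) If any one latent node is given a fourth state, then $q$ has nonnegative parameters.*

*It is NP-hard to decide, from $n$ and a rational signed parameterization $\theta$ with $P_\theta(\mathbf O)>0$, whether $P_\theta(\mathbf O)\in\mathcal P(M_n)$.*

By (c), when one of these distributions is excluded, the obstruction involves every latent node. So membership, unlike effective dimension and tightness, is a global property. Its description is also large.

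**COROLLARY 1.** *Some line segment in $\mathcal P_{ext}(M_n)$ meets $\mathcal P(M_n)$ in at least $2^{n-1}$ connected components. In any description of $\mathcal P(M_n)$ by a Boolean combination of polynomial equations and inequalities, the degrees sum to at least $2^{n-1}$.*

## 4. Proof of Theorem 1

### 4.1. Adding One Node at a Time

Let $\mathbf V\supseteq\mathbf O$ be a set of nodes and let $H\notin\mathbf V$. Let $E_0$ be the space of functions of $Pa(H)$. For $j\ge1$, let $E_j$ be the space of arrays $x(c,\rho)$, indexed by the states of $C_j$ and $R_j$, for which $\sum_c x(c,\rho)$ does not depend on $\rho$. We call this common value the *mass* of $x$. In all cases $\dim E_j=A_j$.

Summing out the nodes outside $\mathbf V\cup\{H\}$ gives

$$P_\theta(\mathbf V,H=h)=\bigotimes_j L_j(x_j^h),\qquad x_0^h=\theta(h\mid\cdot),\quad x_j^h(c,\rho)=\theta(c\mid h,\rho). \tag{1}$$

Here $L_j$ is a linear map from $E_j$ to the functions of the nodes of $\mathbf V$ in branch $j$. It does not depend on the tables of $H$ and its children. For $j\geq1$, the entries of $L_j(x)$ sum to the mass of $x$. If $H$ is a root, the scalar $\theta(h)$ replaces factor $0$.

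**LEMMA 1.** *Suppose $P_\theta(\mathbf V)$ is a sum of at most $|H|$ terms $\bigotimes_j u_j^h$ with $0\le u_j^h\in L_j(E_j)$. Then the tables of $H$ and its children can be changed so that $P(\mathbf V,H=h)$ is the $h$-th term, and is zero for unused $h$.*

**Proof:** Discard zero terms. Rescale the others so that the factors with $j\ge1$ have sum 1, and choose preimages $x_j^h\in E_j$. For $j\ge1$ these have mass 1, as a signed table requires. For unused states take $x_0^h=0$ and arbitrary $x_j^h$ of mass 1.

Summing over the child branches gives $L_0(\sum_hx_0^h)=L_0(1)$. So we may add $1-\sum_hx_0^h$ to one of the $x_0^h$, which normalizes the table of $H$. If $H$ is a root, the scalars already sum to 1. Q.E.D.

**LEMMA 2.** *If the joint distribution $P_\theta$ of all nodes is nonnegative, then $P_\theta(\mathbf O)\in\mathcal P(M)$.*

**Proof:** In a topological order, $P_\theta(g_1,\dots,g_i)=P_\theta(g_1,\dots,g_{i-1})\,\theta(g_i\mid pa)$. A row $\theta(\cdot\mid pa)$ with a negative entry is therefore only ever multiplied by zero. Replace all such rows by uniform ones. Q.E.D.

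**Proof of sufficiency in Theorem 1:** Start with $\mathbf V=\mathbf O$ and $P_\theta(\mathbf V)\ge0$. We add the latent nodes to $\mathbf V$ one at a time by Lemma 1, and finish with Lemma 2.

A link can be added at any time by (F2). We add all links first.

Now let $H$ be saturated, with exceptional branch $k$. Call its neighbors in the other branches its *sources*, and suppose they all lie in $\mathbf V$. For $j\ne k$, branch $j$ is plain, and $L_j$ maps the $A_j$ coordinate vectors of $E_j$ to vectors with disjoint supports. Expanding in these vectors writes $P_\theta(\mathbf V)$ as a sum of $|H|$ product tensors with disjoint supports. Each is nonnegative, so its factors can be taken nonnegative. Lemma 1 applies.

It remains to order the saturated nodes so that sources come first. Since the graph is a tree, this can fail only if two neighbors $H\to H'$ are sources of each other. Then $H'$ has no other parent. Also, each of $|H|$ and $|H'|$ is a product of branch sizes that includes the other. All sizes are at least 2, so $|H|=|H'|$ and both nodes have two branches. They would be twins. Q.E.D.

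### 4.2. Reading Latent Nodes

For necessity we must make the neighbors of a latent node nearly visible. We need a version of Lemma 7 of Chen *et al.* (2005) in terms of posterior probabilities.

An *upper side* of a node $G$ is the component of $G$ after deleting one edge from $G$ to a child. The *lower side* is its component after deleting all edges into $G$; there $G$ receives a prior. Branch $0$ of $H$ consists of upper sides of the parents. Branch $j\geq 1$ consists of the lower side of $C_j$ and upper sides of the co-parents.

We attach to branch $j$ a variable $Z_j$ with $A_j$ states, as in the partially determined model of Chen *et al.* Let $Z_0=Pa(H)$. For $j\ge1$, fix a state $c_0$ of $C_j$. The states of $Z_j$ are $*$ and the pairs $(c,\rho)$ with $c\ne c_0$. Set $C_j=c$ if $Z_j=(c,R_j)$, and $C_j=c_0$ otherwise. With a prior $\pi_j$ on $Z_j$, branch $j$ becomes a network of its own, whose distribution we denote by $P_j$.

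A variable $Z$ is *$\varepsilon$-readable* in a network if each state $z$ has an observed configuration $o_z$ with $P(o_z)>0$ and $P(z\mid o_z)>1-\varepsilon$. This property survives small changes of the parameters.

**LEMMA 3.** *Let $M$ be regular and $\varepsilon>0$.*

*(a) Every side of a node $G$ has positive parameters that make $G$ $\varepsilon$-readable. On the lower side, the prior can give probability more than $1-\varepsilon$ to a prescribed state.*

*(b) The sides in branch $j$ of a latent node have positive parameters that make $Z_j$ $\varepsilon$-readable. For $j\geq1$ this holds with a positive prior satisfying $\pi_j(*)>1-\varepsilon$.*

**Proof:** We show that (a) for the sides in a branch implies (b) for that branch, and that (b) for the branches in a side implies (a) for that side. Induction on the number of nodes then proves the lemma.

For branch $0$, the parents lie in independent sides and can be read simultaneously. The same holds for a tuple $R_j$ of co-parents. As the reading error of such a tuple tends to zero, with the other tables fixed, conditioning on $o_\rho$ tends to conditioning on the value $\rho$ itself. So we may treat the tuple as observed, provided that we choose the parameters of its sides last.

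For branch $j\ge1$, make $C_j$ $\varepsilon'$-readable with a prior $\pi$ satisfying $\pi(c_0)>1-\varepsilon'$. Put $\pi_j(c,\rho)=\pi(c)$, so that $\pi_j(*)>1-|R_j|\varepsilon'$. Given $R_j=\rho$, the law of $C_j$ is exactly $\pi$, so $C_j$ can be read. The value $c\ne c_0$ implies $Z_j=(c,\rho)$. The value $c_0$ implies $Z_j=*$ with probability at least $\pi_j(*)$. Taking $\varepsilon'$ small proves (b).

Part (a) is trivial for observed $G$. If $G$ is latent, its side omits at most one of its branches. By regularity there is an injection $\phi$ from the states of $G$ into the joint states of the remaining $Z_j$. Apply (b) to the remaining child branches and feed them $Z_j=\phi_j(G)$.

If branch $0$ is absent from the side, put $P(g)\propto\prod_j\pi_j(\phi_j(g))$. The result is the product of the $P_j$, conditioned on the image of $\phi$. This conditioning can only increase the prior and posterior probabilities of $\phi(g)$. Hence $G$ is readable to any required accuracy. Sending the prescribed state to $(*,\dots,*)$ gives the condition on the prior.

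If branch $0$ is present, define $P(g\mid z_0)$ in the same way among the states with $\phi_0(g)=z_0$, and arbitrarily if there are none. Then $G$ can be read given $Z_0$, and we choose branch $0$ last. In both cases a small perturbation makes the tables positive. Q.E.D.

### 4.3. Proof of Necessity

Let $H$ be neither a link nor saturated. Put $r=|H|$ and $N=N(H)$, and let $k$ be a branch of largest size. We construct $q\in\mathcal P_{ext}(M)\setminus\mathcal P(M)$ in which all tables except those of $H$ and its children are positive. If $r=N$, some branch is not plain, so there are three cases.

**Case 1: $r<N$.** We first find a nonnegative tensor $T$ of format $(A_j)_j$ with rank at most $r$ and nonnegative rank greater than $r$.

If there are two branches, then $r\ge3$. Take the direct sum of the $4\times4$ matrix in (F2) and the identity matrix of order $r-3$, padded with zeros.

Otherwise, number the states of each $Z_j$ from $0$ and consider the code

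$$\Gamma=\Bigl\{z:\sum_jz_j\equiv1 \pmod{A_k}\Bigr\}. \tag{2}$$

It has $N$ words, and distinct words differ in at least two places. Choose $r+1$ words, three of which consist of a single 1 and zeros. Their indicator tensor has nonnegative rank $r+1$, because a product set with two points has two points that differ in just one place. In the three branches concerned, replace the sum of the three special words by

$$t^{-1}\bigl[(e_0+te_1)^{\otimes3}-e_0^{\otimes3}\bigr],\qquad t>0,$$

where the $e_i$ are coordinate vectors. The resulting tensor $T$ is nonnegative and has rank at most $r$. For small $t$ its nonnegative rank exceeds $r$, by (F1).

Now apply Lemma 3(b) to the branches, and feed them according to

$$P(z_1,\dots,z_J\mid z_0)=\frac{T(z)\prod_{j\ge1}\pi_j(z_j)}{d(z_0)}, \tag{3}$$

where $d$ normalizes. A state $z_0$ whose slice of $T$ vanishes is given the conditional law of a state with a nonzero slice, and its slice is dropped from $T$. If $H$ is a root, omit $z_0$. This defines an observed distribution $q\ge0$.

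To see that $q\in\mathcal P_{ext}(M)$, write $T=\sum_h\bigotimes_ja_j^h$ with at most $r$ nonzero terms. For $j\ge1$, the array

$$\sum_z\pi_j(z)a_j^h(z)P_j(c\mid z,\rho)$$

lies in $E_j$ and has mass $\langle\pi_j,a_j^h\rangle$. A slight perturbation of $\pi_j$ makes these masses nonzero. Divide by them to obtain the tables of the children, and absorb them into $a_0^h/d$ to obtain the table of $H$. The latter is normalized because (3) is.

Given $Z_0=z_0$, the probability of $(o_{z_1},\dots,o_{z_J})$, multiplied by $d(z_0)/\prod_{j\geq1}P_j(o_{z_j})$, equals

$$\sum_{z'_1,\dots,z'_J}T(z_0,z'_1,\dots,z_J')\prod_{j\ge1}P_j(z_j'\mid o_{z_j}). \tag{4}$$

This tends to $T(z)$ as $\varepsilon\to0$. Choosing branch $0$ last, we obtain $T$ as a limit of tensors formed from distributions $q$ by selecting and positively rescaling coordinates in each branch. If all these $q$ were in $\mathcal P(M)$, then (1) and (F1) would give $T$ nonnegative rank at most $r$, a contradiction.

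**Case 2: $r=N$ and exactly one branch is not plain.** Call it branch 1. Since $H$ is not saturated, $A_1<A_k$.

Fix positive parameters on the lower side of $C_1$ that make it $\frac13$-readable. By diagonal dominance, the matrix $\Lambda=[P(o\mid c)]$ is injective. Hence

$$K=\Bigl\{x\in\mathbb R^{|C_1|}:\sum_cx(c)=1,\ \Lambda x\ge0\Bigr\}$$

is a polytope of dimension $|C_1|-1$. The product $K^{|R_1|}\subset E_1$ has dimension $A_1-1$ and at least $|C_1|^{|R_1|}>A_1$ vertices. Choose distinct vertices $v_0,\dots,v_{A_1}$ such that the first $A_1$ form a basis of $E_1$.

Redefine $Z_1$ to have $A_1+1$ states, where state $a$ gives $C_1$ the signed table $v_a$. Let $\pi_1$ be uniform. Since $A_1+1\le A_k$, distinct words of the code (2) still differ in at least two places, and there are now more than $N$ words. Use its indicator as $T$ in (3), with the remaining sides parameterized by Lemma 3. The definition of $K$ ensures that $q\ge0$.

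Expand the tensor $\sum_{z\in\Gamma}v_{z_1}\otimes\bigotimes_{j\ne1}e_{z_j}$ in the basis $v_0,\dots,v_{A_1-1}$ and in the coordinate bases of the branches $j\ne1,k$. This gives at most $N$ product terms, whose factors in branch 1 have mass 1. The normalization of Case 1 then shows that $q\in\mathcal P_{ext}(M)$.

In the branches $j\ne1$, select and rescale coordinates as before. In branch 1, keep every configuration of the lower side of $C_1$, keep the configurations $o_\rho$ that read $R_1$, and divide by $P(o_\rho)$. Then $L_1$ becomes a map $L$ that tends to the injective map $L^*(x)=(\Lambda x(\cdot,\rho))_\rho$. The resulting tensors converge to

$$T^*=\sum_{z\in\Gamma}L^*(v_{z_1})\otimes\bigotimes_{j\ne1}e_{z_j}.$$

The flattening of $T^*$ at branch 1 has rank $A_1$. So the corresponding flattenings of the approximants eventually have column space $L(E_1)$.

Suppose all these $q$ lie in $\mathcal P(M)$. By (1), each approximant is a sum of $r$ nonnegative products whose factors in branch 1 span a space of dimension at most $A_1$. That space contains $L(E_1)$, and hence equals it. Passing to a convergent subsequence, we write $T^*$ as a sum of $r$ nonnegative products whose factors in branch 1 lie in the cone over $L^*(K^{|R_1|})$.

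Each nonzero column of the flattening of $T^*$ comes from one word of $\Gamma$ and spans an extreme ray of this cone. So all words to which a given product contributes have the same $z_1$. These words form a product set inside $\Gamma$, and hence there is at most one. Thus $\Gamma$ has at most $r=N$ words, a contradiction.

**Case 3: $r=N$ and at least two branches are not plain.** Call two of them 1 and 2. Their sizes are at least 3, so $r\ge3$. We use the correlation of Popescu and Rohrlich (1994).

Label two states of each of $C_1,C_2$ by $\pm1$, and give the other states probability zero. Label two states of each of $R_1,R_2$ by $0,1$, and treat the others as $0$. Let $H$ be uniform on three states, whatever its parents. Choose functions $w_0(H),w_1(H)$ with mean zero and identity covariance. Define signed tables by

$$E[C_1\mid h,\rho_1]=w_{\rho_1}(h),\qquad E[C_2\mid h,\rho_2]=w_0(h)+(-1)^{\rho_2}w_1(h).$$

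Let the other children of $H$ be uniform. Summing out $H$ gives

$$P(c_1,c_2\mid\rho_1,\rho_2)=\tfrac14\bigl(1+c_1c_2(-1)^{\rho_1\rho_2}\bigr)\ge0 .$$

Use positive tables to copy each $C_j$ almost perfectly along a directed path, possibly of length zero, to an observed node. Let $D_j\in\{\pm1\}$ be the value read there. Make $R_1$ and $R_2$ readable by Lemma 3. Then $q\in\mathcal P_{ext}(M)$, and

$$\sum_{\rho_1,\rho_2\in\{0,1\}}(-1)^{\rho_1\rho_2}E[D_1D_2\mid o_{\rho_1},o_{\rho_2}]$$

is as close to 4 as we wish.

With nonnegative parameters, the two branches are independent given $H$, and the co-parent sides are independent of $H$. The sum is then an average of numbers $a_0(b_0+b_1)+a_1(b_0-b_1)$ with $a_i,b_i\in[-1,1]$. It is therefore at most 2, which is the inequality of Clauser *et al.* (1969). Hence $q\notin\mathcal P(M)$.

**Positivity and dimension.** In each case, mix the table of every child of $H$ with a small amount of the uniform table. Replacing such a table entirely by the uniform one amounts to summing $q$ over that branch and multiplying by a positive distribution. So the mixture is a convex combination of nonnegative distributions, and the one with all children replaced is strictly positive.

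Since $\mathcal P(M)$ is closed, an open set of signed parameters gives strictly positive distributions outside $\mathcal P(M)$. The parameterization is polynomial, so its Jacobian attains its maximal rank, the effective dimension, on this open set. Q.E.D.

## 5. Proof of Theorem 2

Suppose $\theta'\ge0$ gives the same observed distribution as $\theta$. Assume inductively that their marginals agree on a set $\mathbf V\supseteq\mathbf O$, and let $G\notin\mathbf V$ be rigid. At $G$, the common marginal has at least three flattenings of rank 2. By (1) and (F3), the marginals agree on $\mathbf V\cup\{G\}$, after possibly exchanging the states of $G$ in $\theta'$. Hence $P_\theta(\mathbf O,\mathbf G)\ge0$.

For the converse, define active branches with respect to the marginal on the current set $\mathbf V$. Suppose we add a node $G$ to $\mathbf V$ by a decomposition that has one term, or has two terms and at least two active branches. We claim that the active branches of every other node $H\notin\mathbf V$ are unchanged.

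This is clear for one term. For two terms, choose an active branch of $G$ that does not contain $H$. Its factors $u^0,u^1$ are independent, so a linear map with $u^g\mapsto u^g\otimes e_g$ sends the old marginal to the new one. Summing out $G$ reverses this. Both maps act inside a single branch of $H$, so neither increases a flattening rank at $H$. This proves the claim.

Now suppose $P_\theta(\mathbf O,\mathbf G)\ge0$. By the claim, after the rigid nodes are added, each remaining node has at most two active branches. At such a node the marginal is a nonnegative matrix of rank at most 2, tensored with nonnegative vectors. By (F2) and Lemma 1 we can add this node while keeping the marginal nonnegative, and the claim applies again. We finish with Lemma 2.

For the algorithm, consider sum-product message passing with evidence on $\mathbf V$. Each message is a vector indexed by the states of a node $G$, and is multilinear in the incoming messages. Instead of keeping a message for every configuration of the evidence, keep a subset that generates the same convex cone. Multilinearity preserves this property.

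If $G\notin\mathbf V$, the cone lies in the plane and four messages suffice. If $G\in\mathbf V$, enter its evidence at once. The messages are then multiples of coordinate vectors, and $2|G|$ suffice. At a node, multiply incoming messages one at a time and prune after each product. At a table, the number of combinations is at most the square of the table size. Every retained vector is an actual message, so its bit length is polynomial.

With $\mathbf V=\mathbf O$, the messages arriving at $H$ span the row spaces of the matrices $[L_j(x_j^0),L_j(x_j^1)]$. They reveal whether both terms of (1) are nonzero and at least three of these matrices have rank 2, that is, whether $H$ is rigid. With $\mathbf V=\mathbf O\cup\mathbf G$, the final cone of scalars reveals whether some entry of the marginal is negative. Q.E.D.

## 6. Proof of Theorem 3

We use the nested-triangle picture of Mond *et al.* (2003) at every latent node. The construction forces each triangle to point up or down, and these choices add signed amounts to its reciprocal widths.

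### 6.1. Parameters as Triangles

Identify a point $(u,v)$ with the signed distribution $(u,v,1-u-v)$. Every affine map of the plane is then a signed $3\times3$ table. Put

$$F_{i,0}(u,v)=(0,v),\qquad F_{i,1}(u,v)=(u/2,\ \eta_iu).$$

Let the roots be uniform. Define $p_0=(1-\delta)x_0(1,1)$ and $p_i=F_{i,x_i}(p_{i-1})$. Give $H_1$ the table $p_1$, and give each later $H_i$ the tables $F_{i,x_i}$. Let the mean of $Y$ be the coordinate $v$ if $x_{n+1}=0$, and $u$ if $x_{n+1}=1$.

After $k$ initial ones, $(1,1)$ has become $(2^{-k},2^{1-k}\eta_k)$. A zero followed by a one gives mean zero. So these signed parameters represent $q=q_{\eta,\delta}$, which is positive because $|g|\le1$.

Let $\Delta_0$ be the segment between the two values of $p_0$.

**LEMMA 4.** *If $q\in\mathcal P(M_n)$, there are triangles $\Delta_1,\dots,\Delta_n$ with*

$$F_{i,0}(\Delta_{i-1})\cup F_{i,1}(\Delta_{i-1})\subseteq\Delta_i,\qquad\Delta_n\subseteq[-1,1]^2. \tag{5}$$

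*Conversely, convex polygons satisfying (5) give nonnegative parameters for $q$, with one state of $H_i$ for each vertex of $\Delta_i$.*

**Proof:** Nonnegative parameters give a factorization

$$q=B_1(x_0,x_1)B_2(x_2)\cdots B_n(x_n)B_{n+1}(x_{n+1},y) \tag{6}$$

into nonnegative matrices with inner dimensions 3. For a point $p$, let $\psi_{i,p}=1+y\,m_{i,p}$, where $m_{i,p}(x_{i+1},\dots,x_{n+1})$ is the mean of $Y$ when the signed model starts from $p$ at $H_i$. The map $p\mapsto m_{i,p}$ is linear. It is injective, as the two constant suffixes show.

Fixing $x_0,\dots,x_i$ in $q$ gives $2^{-n-3}\psi_{i,p_i}$. The possible points $p_i$ affinely span the plane, so these functions span a space of dimension 3. The three entries of $B_{i+1}\cdots B_{n+1}$ must be a basis of this space. They are nonnegative and nonzero, so they are positive multiples of $\psi_{i,a}$ for three affinely independent points $a$. Let $\Delta_i$ be the triangle with these vertices.

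For $i\ge2$ and a vertex $a$ of $\Delta_{i-1}$, equation (6) makes $\psi_{i,F_{i,x}(a)}$ a nonnegative combination of the vertex functions of $\Delta_i$. Summing over $y$ shows that the combination is convex. The same argument applies to the endpoints of $\Delta_0$. Finally, $\psi_{n,a}\ge0$ means $a\in[-1,1]^2$. This proves (5).

Conversely, write the image of each vertex as a convex combination of the next vertices, and use the coefficients as conditional probabilities. By induction, the mean vertex at $H_i$ given $x_0,\dots,x_i$ is $p_i$. The coordinates of the vertices of $\Delta_n$ give the table of $Y$. Q.E.D.

**LEMMA 5.** *Suppose a triangle lies in the strip $|v|\le1$, contains $(0,\pm(1-\delta))$, and projects onto $[-l,r]$ in the first coordinate, where $l,r>0$. Let $\kappa=(l+r)/\min(l,r)$ and assume $\kappa\delta\le1$. Then, for some $\sigma=\pm1$, all its points satisfy*

$$-l\,w\le u\le r\,w,\qquad\text{where } w=\frac{1-\sigma v}{2}+\kappa\delta .$$

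**Proof:** Let $U$ and $V$ be vertices with first coordinates $-l$ and $r$, and let $W$ be the third vertex. After a reflection we may assume that the triangle lies above the line $UV$, and we take $\sigma=1$.

The edge $UV$ meets the axis $u=0$ at height at most $-1+\delta$. Both endpoints have weight at least $1/\kappa$ at this point. Hence both have height at most $-1+\kappa\delta\le0$. So $w\ge1$ at $U$ and $V$, and the inequalities hold there.

Write $(0,1-\delta)=(1-\gamma)W+\gamma W'$ with $W'$ on the edge $UV$. Comparing heights gives $\gamma\le\delta$. So the first coordinate of $W$ has absolute value at most $\delta(l+r)=\kappa\delta\min(l,r)$, and the inequalities hold at $W$. Being affine, they hold on the triangle. Q.E.D.

### 6.2. Proof of Theorem 3

**Part (a).** Define $r_0=l_0=1$ and

$$\frac1{r_i}=\frac1{r_{i-1}}-\sigma_i\eta_i,\qquad \frac1{l_i}=\frac1{l_{i-1}}+\sigma_i\eta_i. \tag{7}$$

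All these numbers lie in $(0,2]$, and $r_n=l_n=1$. Let $S_0$ be the segment with endpoints $\pm(1,1)$. Let $S_i$ be the triangle with vertices $(0,\sigma_i)$, $(r_i,-\sigma_i)$ and $(-l_i,-\sigma_i)$.

The two images of $S_{i-1}$ are segments with endpoints

$$(0,\pm1),\qquad (r_{i-1}/2,\ \eta_ir_{i-1}),\qquad(-l_{i-1}/2,\ -\eta_il_{i-1}). \tag{8}$$

The first two points lie in $S_i$. The last two have $|v|\le1$, and (7) says that they lie on the slanted edges of $S_i$.

Choose $1-\delta=t_0<t_1<\dots<t_n<1$ and put $\Delta_i=t_iS_i$. The maps are linear and the origin is interior to every triangle, so all inclusions in (5) are into interiors. The tables given by Lemma 4 are therefore strictly positive.

**Part (b).** Take triangles as in Lemma 4. The inclusions for $F_{i,0}$ show that each lies in $|v|\le1$ and contains $(0,\pm(1-\delta))$. Let $[-l_i,r_i]$ now denote the first projection of $\Delta_i$. We have $r_0=l_0=1-\delta$ and $r_n,l_n\le1$. Also $r_i\ge r_{i-1}/2$ and $l_i\ge l_{i-1}/2$. So all these numbers lie in $[2^{-n-1},2^n]$, and $\kappa\le2^{2n+2}$ for every triangle.

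Apply Lemma 5 to $\Delta_i$ and the last two points of (8). For some sign $\sigma_i$ we obtain

$$\frac1{r_i}\le\frac1{r_{i-1}}-\sigma_i\eta_i+2^{3n+4}\delta,\qquad
\frac1{l_i}\le\frac1{l_{i-1}}+\sigma_i\eta_i+2^{3n+4}\delta .$$

Sum over $i$, using $1/r_0=1/l_0\le1+2\delta$ and $1/r_n,1/l_n\ge1$. This gives

$$\Bigl|\sum_i\sigma_i\eta_i\Bigr|\le(2+n2^{3n+4})\delta\le2^{4n+4}\delta .$$

**Part (c).** Run the construction of (a) with arbitrary signs. At the node with four states, take for $S_i$ the convex hull of the four points (8). At this step $1/r$ and $1/l$ double. From then on they are at least $2-2\sum_j|\eta_j|\ge1$. Hence $S_n\subseteq[-1,1]^2$, and Lemma 4 applies.

**Hardness.** PARTITION asks whether positive integers $a_1,\dots,a_n$ admit signs with $\sum_i\sigma_ia_i=0$. It is NP-complete (Karp, 1972). Put $D=2\sum_ia_i$, $\eta_i=a_i/D$ and $\delta=2^{-4n-5}/D$. The signed tables of Section 6.1 are rational and have polynomial size. By (a), a partition gives $q\in\mathcal P(M_n)$. By (b), membership gives signs with $|\sum_i\sigma_ia_i|\le\frac12$, and hence a partition. Q.E.D.

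**Remark:** Part (b) used only the factorization (6). So it is also NP-hard to decide whether a strictly positive tensor, given as a signed tensor train of width three, has a nonnegative tensor train of width three.

**Proof of Corollary 1:** Take $\eta_i=2^{-i-2}$ for $i<n$ and $\delta=2^{-5n-6}$. As $\eta_n$ runs over $[-\frac14,\frac14]$, the distribution $q$ traces a segment. The signed sums of $\eta_1,\dots,\eta_{n-1}$ are $2^{n-1}$ points, namely the midpoints of the intervals obtained by cutting $[-\frac14,\frac14]$ into equal parts of length $2^{-n}$.

By Theorem 3, the midpoints give members of $\mathcal P(M_n)$ and the endpoints do not. So the interior of each interval contains a point at which membership changes. Such a point is a root of one of the describing polynomials that does not vanish on the whole segment. Q.E.D.

## 7. Conclusion

We have determined when domain extension enlarges a regular polytree model. After twins are merged, it does so exactly when some latent node is neither a link nor saturated. Like effective dimension, this can be read from the Markov boundaries.

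Whether a particular signed parameterization can be made nonnegative is a harder matter. It can be decided in polynomial time for binary latent nodes and is NP-hard for ternary ones. Our reduction uses numbers written in binary and exponentially small differences between distributions, so it does not show that approximate fitting is hard. The classification of tight irregular polytrees remains open.
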